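# How Many Coordinates Must a Mixture Sampler Condition On? Nearly Matching Bounds for the Tail of a Gaussian Maximum

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard importance sampler for the tail of the maximum of $d$ correlated normal variables conditions on one random coordinate. We ask what can be gained from an arbitrary mixture of laws, each conditioning on at most $k$ linear functionals. Let $n$ be the sample size at which the best such sampler reaches a fixed mean absolute relative error below $1/2$, in the worst case over means, covariances and levels. For $2\le k\le d$ and $r=\log d/\log k$, we prove that $cr-C\le\log n\le Cr\log^2(2r)$. The sample size is therefore bounded exactly when $k$ is at least a fixed power of $d$. For $k=\mathcal O(\log d)$ it is at least a power of $d$, whatever the mixture weights, undershoots or mean shifts. The lower bound concerns nonnegative importance weights and uses a covariance that depends on the level. The upper bound is an existence result.

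**Keywords.** Rare event simulation; Gaussian maximum; Mixture importance sampling; Sample size; Sharp thresholds.

## 1 Introduction

Suppose that $\boldsymbol X\sim\mathsf N(\boldsymbol a,\Sigma)$ has dimension $d\ge3$ and positive variances, and write $\mathbb P$ for its law. The quantity to be estimated is

$$\ell\stackrel{\text{def}}{=}\mathbb P(\mathcal E),\qquad \mathcal E\stackrel{\text{def}}{=}\Big\{\max_{i}X_i>\gamma\Big\}.$$

The zero-variance sampler is $\mathbb P^*=\mathbb P(\cdot\,|\,\mathcal E)$. Throughout, $\phi$, $\Phi$ and $\overline\Phi$ are the standard normal density, cdf and tail, and $L=\log d$.

Adler et al. (2008) approximate $\mathbb P^*$ by a mixture that goes back to Karp and Luby (1983):

$$\frac{d\mathbb Q}{d\mathbb P}(\boldsymbol x)=\frac1\alpha\sum_{i=1}^d\mathbb I\{x_i>\gamma\},\qquad\alpha\stackrel{\text{def}}{=}\sum_{i=1}^d\mathbb P(X_i>\gamma).\tag{1}$$

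For a fixed nonsingular correlation matrix, its relative error vanishes as $\gamma\uparrow\infty$. The uniform guarantee is much weaker. One has $d\mathbb P^*/d\mathbb Q\le\alpha/\ell\le d$, and Owen et al. (2019) bound the relative variance by $(d+d^{-1}-2)/4$.

Botev, Mandjes and Ridder (2015) showed that the sample variance under (1) is unreliable, and considered three ways of changing the sampler. The first is the undershooting of Blanchet and Li (2011), which still acts on one coordinate. The second, left for future work, conditions on two. The third is their sequential estimator, which acts on all $d$. Other proposals randomize the level (Li and Liu, 2015), mix mean shifts (Sadowsky and Bucklew, 1990), condition on several exceedances (Andersen et al., 2018), or alter the law on a low-dimensional subspace (Uribe et al., 2021). The following definition places these sampling laws on one scale.

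A law $\mathbb Q$ has *order $k$* if it is a mixture of conditional laws $\mathbb P(\cdot\,|\,U\boldsymbol X=\boldsymbol y)$, where the matrix $U$ has at most $k$ rows. The distribution of $(U,\boldsymbol y)$ is arbitrary and may depend on $\boldsymbol a$, $\Sigma$ and $\gamma$. For instance, $\mathbb Q$ has order $k$ whenever

$$\frac{d\mathbb Q}{d\mathbb P}(\boldsymbol x)=\sum_{T\subseteq\{1,\dots,d\},\ |T|\le k}g_T(\boldsymbol x_T),\qquad g_T\ge0.\tag{2}$$

Every reweighted or undershooting version of (1) has order one. So does every mixture of mean shifts, however many components it has.

Let $\bar\ell$ be the average of $\mathbb I_{\mathcal E}\,d\mathbb P/d\mathbb Q$ over $n$ independent draws from a law $\mathbb Q\gg\mathbb P^*$. Define $n_\epsilon(k,d)$ as the least $n$ such that, for every $(\boldsymbol a,\Sigma,\gamma)$, some $\mathbb Q$ of order $k$ gives $\mathbb E|\bar\ell/\ell-1|\le\epsilon$. We prove that, for $0<\epsilon<1/2$ and $2\le k\le d$,

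$$\tfrac1{18}\,e^{cr}\;\le\;n_\epsilon(k,d)\;\le\;\exp\!\big(C_\epsilon\,r\log^2(2r)\big),\qquad r\stackrel{\text{def}}{=}\frac{\log d}{\log k},\tag{3}$$

where $c>0$ is absolute. Hence $\log n_\epsilon=r^{1+o(1)}$ as $r\uparrow\infty$, and a dimension-free sample size is possible if and only if $k\ge d^{\delta}$ for a fixed $\delta>0$. When $k=\mathcal O(\log d)$, including $k=1$, the lower bound improves to a power of $d$.

The lower bound (Section 2) comes from an explicit example. Earlier counterexamples, such as those of Glasserman and Wang (1997), defeat a particular change of measure. Chatterjee and Diaconis (2018) determine the sample size for a given sampler. Here a single covariance matrix defeats all samplers of order $k$ at once. The upper bound (Section 3) follows Botev et al. (2015) in splitting $\mathcal E$ by the location of the maximum and proceeding sequentially, but it stops after $k$ adaptively chosen coordinates.

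The results have limits. The constant $c$ is very small. The sampler in Section 3 is defined through exact conditional probabilities, so it shows that the lower bound is nearly sharp without being a practical algorithm. Estimators that use control variates or signed inclusion-exclusion terms are outside the scope of the lower bound.

## 2 Bounding the sample size from below

We state the bound in a form that also covers stratification, adaptive sampling and truncated weights.

**Proposition 1 (Underestimation by Samplers of Order $k$).** *There is an absolute constant $c>0$ with the following property. Let $1\le k\le d$ and*

$$\rho\stackrel{\text{def}}{=}\frac{\log d}{\log(2+k/\log d)}.$$

*For every $\gamma\ge\gamma_0(k,d)$ there is a nonsingular $d\times d$ correlation matrix $\Sigma$ such that the following holds for $\boldsymbol X\sim\mathsf N(\boldsymbol 0,\Sigma)$. Let $(\boldsymbol X^{(j)},W_j)$, $j\le n$, be possibly dependent pairs in which $\boldsymbol X^{(j)}$ has a law of order $k$ and $W_j\ge0$. Assume that*

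$$\frac1n\sum_{j=1}^n\mathbb E\big[W_j\,g(\boldsymbol X^{(j)})\big]\le\mathbb E[g(\boldsymbol X);\mathcal E]\quad\text{for all measurable }g\ge0.\tag{4}$$

*Then $\bar\ell=\frac1n\sum_jW_j$ exceeds $e^{-c\rho}\ell$ with probability at most $6ne^{-c\rho}$.*

Nonnegative weights have a sample variance $S_n^2\le n\bar\ell^{\,2}$. So when $\rho$ is large and $n\ll e^{c\rho}$, the whole interval $\bar\ell\pm1.96\,S_n/\sqrt n$ lies far below $\ell$ with high probability.

Proposition 1 gives the lower bound in (3). Indeed, $\mathbb E|\bar\ell/\ell-1|\le1/2$ forces $\bar\ell>\ell/4$ with probability at least $1/3$. Thus $n\ge e^{c\rho}/18$ if $e^{c\rho}\ge4$, and this is trivial otherwise. Finally, $\rho\ge r/2$ for $k\ge2$.

The idea of the proof is to count peaks in a block of independent normal variables. At a suitable level their number is roughly Poisson with mean one. A sampler of low order can leave the block alone or plant a peak in it, and in both cases there is exactly one peak with probability about $1/e$. The rare event will demand a larger probability, in many blocks simultaneously.

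### 2.1 Counting Peaks

Let $G\sim\mathsf N(0,1)$, and define $u=u_m$ by $\mathbb P(|G|>u)=1/m$. For $\boldsymbol y\in\mathbb R^m$, put

$$w(y)\stackrel{\text{def}}{=}\frac{\cosh(u^2y)}{\cosh(u^2y)+\cosh(u^3)},\qquad f(\boldsymbol y)\stackrel{\text{def}}{=}\sum_{l=1}^mw(y_l)\prod_{j\ne l}\big(1-w(y_j)\big).$$

If each coordinate is marked independently with probability $w(y_i)$, then $f(\boldsymbol y)$ is the probability of exactly one mark. Let $\pi$ be the law whose density with respect to $\mathsf N(\boldsymbol 0,I_m)$ is proportional to $\exp(u\|\boldsymbol y\|_\infty/2)$.

**Lemma 1 (One Block).** *There is an absolute $m_0$ such that, for $m\ge m_0$:*

1. *$\int f\,d\pi\ge0.41$;*
2. *$\mathbb Ef(\boldsymbol Y)\le0.37$ whenever $\boldsymbol Y\sim\mathsf N(\boldsymbol h,I-\Delta)$ with $\boldsymbol h\in\mathbb R^m$, $0\preceq\Delta\preceq I$ and $\operatorname{tr}\Delta\le\sqrt m$.*

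*Proof:* All limits are for $m\uparrow\infty$. Let $\xi=u(|G|-u)$. Its density at $x>-u^2$, multiplied by $m$, equals

$$\frac{\phi(u)}{u\overline\Phi(u)}\,e^{-x-x^2/(2u^2)}.$$

This converges to $e^{-x}$ and is at most $2e^{-x}$ for large $m$. Moreover, $w(G)\le2e^{u\xi}$ and $1-w(G)\le2e^{-u\xi}$. With $\bar w=\mathbb Ew(G)$, dominated convergence gives

$$m\bar w\to1,\qquad m\,\mathbb E\big[w(G)e^{\xi/2}\big]\to2.$$

The maximum $\zeta$ of $m$ independent copies of $\xi$ converges to the Gumbel law and satisfies $\mathbb P(\zeta>x)\le2e^{-x}$. Hence $\mathbb Ee^{\zeta/2}\to\Gamma(1/2)=\sqrt\pi$. In the $l$-th term of $f$, bound $\zeta$ from below by the $l$-th copy. This yields

$$\int f\,d\pi\ge\frac{m\,\mathbb E[w(G)e^{\xi/2}]\,(1-\bar w)^{m-1}}{\mathbb Ee^{\zeta/2}}\to\frac{2}{e\,\Gamma(1/2)}=0.415\ldots,$$

which proves the first claim.

For the second, write $f_l$ for the $l$-th term of $f$, and put $w_i=w(y_i)$ and $\omega=\sum_iw_i$. We have

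$$\partial_i\log f_l=(\delta_{il}-w_i)\,u^2\tanh(u^2y_i).$$

One more differentiation gives $\sum_{i,j}|\partial_{ij}f_l|\le3u^4(1+\omega)^2f_l$. Since $f\le\omega e^{1-\omega}$, it follows that $\sum_{i,j}|\partial_{ij}f|=\mathcal O(u^4)$ uniformly in $\boldsymbol y$.

Let $T=\{i:\Delta_{ii}>m^{-1/4}\}$, so that $|T|\le m^{3/4}$. Let $\Delta'$ agree with $\Delta$ on $T\times T$ and vanish elsewhere, and let $\boldsymbol Y'\sim\mathsf N(\boldsymbol h,I-\Delta')$. Because $\Delta_{ij}^2\le\Delta_{ii}\Delta_{jj}$, the two covariances differ entrywise by at most $m^{-1/8}$. Gaussian interpolation, used as in Chernozhukov et al. (2015), gives

$$|\mathbb Ef(\boldsymbol Y)-\mathbb Ef(\boldsymbol Y')|\le\tfrac12m^{-1/8}\sup_{\boldsymbol y}\sum_{i,j}|\partial_{ij}f(\boldsymbol y)|=\mathcal O(m^{-1/8}\log^2m).$$

For $\boldsymbol Y'$, the marks of the $m'=m-|T|$ coordinates outside $T$ are independent of each other and of the marks in $T$. Each has probability at least $\bar w$, since $w$ increases with $|y|$. Conditioning on the marks in $T$, we see that $\mathbb Ef(\boldsymbol Y')$ is at most the larger of the probabilities of zero marks and of one mark outside $T$. Both are affine in each marking probability, so they are maximized at a vertex of $[\bar w,1]^{m'}$. Therefore

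$$\mathbb Ef(\boldsymbol Y')\le\max(1,m'\bar w)\,(1-\bar w)^{m'-1}\to e^{-1}=0.367\ldots,$$

uniformly in $\boldsymbol h$ and $\Delta$. $\square$

Now take $s$ blocks. Put $c_0=2\times0.015^2$ and

$$\mathcal G\stackrel{\text{def}}{=}\Big\{(\boldsymbol y^1,\dots,\boldsymbol y^s)\in\mathbb R^{ms}:\sum_{l=1}^sf(\boldsymbol y^l)\ge0.395\,s\Big\}.$$

**Lemma 2 (Many Blocks).** *Let $m\ge\max\{m_0,(100k/s)^2\}$. Then $\pi^{\otimes s}(\mathcal G^c)\le e^{-c_0s}$. If $\boldsymbol Y\sim\mathsf N(\boldsymbol h,I-\Delta)$ on $\mathbb R^{ms}$, with $0\preceq\Delta\preceq I$ and $\operatorname{rank}\Delta\le k$, then $\mathbb P(\boldsymbol Y\in\mathcal G)\le e^{-c_0s}$.*

*Proof:* The first claim follows from Lemma 1 and Hoeffding's inequality.

For the second, split the blocks into two groups. Given the first group, the second has the deterministic covariance

$$I-\big[\Delta_{22}+\Delta_{21}(I-\Delta_{11})^{+}\Delta_{12}\big].$$

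The matrix in brackets lies between $0$ and $I$. Its range is contained in that of $\Delta_{22}$, because $\Delta\succeq0$. Its rank, and hence its trace, is therefore at most $k$.

Reveal the blocks one at a time, always choosing the remaining block that contributes least to this trace. At step $l$ the contribution is at most $k/(s-l+1)$, which is at most $\sqrt m$ for $l\le\lceil0.99s\rceil$. By Lemma 1, the successive conditional means of $f$ sum to at most $0.37s+0.01s=0.38s$. As $0\le f\le1$, the Azuma–Hoeffding inequality completes the proof. $\square$

### 2.2 The Covariance Matrix

**Example 1 (Sum of Block Maxima).** Suppose that $(2m)^s\le d$. Let $\boldsymbol v_1,\dots,\boldsymbol v_d\in\mathbb R^{ms}$ be a list of elements of $\{\pm\boldsymbol e_1,\dots,\pm\boldsymbol e_m\}^s$ in which each element appears at least once. With $Z_0\in\mathbb R$, $\boldsymbol Y\in\mathbb R^{ms}$ and $\boldsymbol V\in\mathbb R^d$ independent and standard normal, set

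$$X_i=\frac1\sigma\Big(Z_0+\frac u{2\gamma}\langle\boldsymbol v_i,\boldsymbol Y\rangle+\frac{V_i}{\gamma^2}\Big),\qquad\sigma^2=1+\frac{su^2}{4\gamma^2}+\frac1{\gamma^4}.$$

The covariance of $\boldsymbol X$ is a nonsingular correlation matrix. Its entries are close to one, as in a finely discretized random field. Some dependence on $\gamma$ is unavoidable, since (1) has vanishing relative error for a fixed matrix. $\square$

*Proof of Proposition 1:* Put $s=\lfloor c_1\rho\rfloor$ for a small absolute $c_1\le1/2$, and $c=c_0c_1/4$. If $s=0$, then $6e^{-c\rho}\ge1$ and there is nothing to prove. Otherwise $s\ge c_1\rho/2$.

Let $m$ be the smallest integer allowed by Lemma 2, and let $x=2+k/L$. Since $k/s\le2x^2/c_1$, we have $\log(2m)\le C\log(1/c_1)\log x$ with $C$ absolute. For $c_1$ small enough this gives $s\log(2m)\le L$, so Example 1 is available.

In that example $\mathbb P(\mathcal E\,|\,\boldsymbol Y,\boldsymbol V)=\overline\Phi(\sigma\gamma-M_\gamma/\gamma)$, where

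$$\Big|M_\gamma-\frac u2\sum_{l=1}^s\|\boldsymbol Y^l\|_\infty\Big|\le\frac{\|\boldsymbol V\|_\infty}\gamma.$$

After division by $\overline\Phi(\sigma\gamma)$, this probability converges to $\exp(\frac u2\sum_l\|\boldsymbol Y^l\|_\infty)$ as $\gamma\uparrow\infty$. By log-concavity of $\overline\Phi$, the ratio is at most $e^{2|M_\gamma|}$ for large $\gamma$. Dominated convergence shows that the law of $\boldsymbol Y$ given $\mathcal E$ tends to $\pi^{\otimes s}$ in total variation. Consequently, for $\gamma\ge\gamma_0(k,d)$,

$$\mathbb P(\boldsymbol Y\notin\mathcal G\,|\,\mathcal E)\le2e^{-c_0s}.$$

On the other hand, the law of $\boldsymbol Y$ given $U\boldsymbol X=\boldsymbol y$ has the form required in Lemma 2 whenever $U$ has at most $k$ rows. Define

$$\mathcal B=\{\boldsymbol x:\mathbb P(\boldsymbol Y\in\mathcal G\,|\,\boldsymbol X=\boldsymbol x)>1/2\}.$$

The tower property and Markov's inequality give

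$$\mathbb P^*(\mathcal B^c)\le4e^{-c_0s},\qquad\mathbb Q(\mathcal B)\le2e^{-c_0s}\quad\text{for every }\mathbb Q\text{ of order }k.$$

Some $\boldsymbol X^{(j)}$ falls in $\mathcal B$ with probability at most $2ne^{-c_0s}$. If none does, then $\bar\ell$ equals $\frac1n\sum_jW_j\mathbb I\{\boldsymbol X^{(j)}\notin\mathcal B\}$, a variable whose mean is at most $4e^{-c_0s}\ell$ by (4). So $\bar\ell>e^{-c_0s/2}\ell$ has probability at most $6ne^{-c_0s/2}$. Since $c_0s/2\ge c\rho$, we are done. $\square$

## 3 Stopped sequential sampler

We now show that no Gaussian vector is much harder than Example 1, on the scale of $r$.

**Proposition 2 (Sufficiency of $k$ Coordinates).** *Let $0<\epsilon<1$ and $2\le k\le d$. For every $(\boldsymbol a,\Sigma,\gamma)$ there is a law $\mathbb Q\gg\mathbb P^*$ of the form (2) such that*

$$\mathbb P^*\Big(\frac{d\mathbb P^*}{d\mathbb Q}>\Lambda\Big)\le\epsilon,\qquad\Lambda=\exp\!\big(C_\epsilon\,r\log^2(2r)\big).$$

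Splitting the likelihood ratio at $\Lambda$, as in Chatterjee and Diaconis (2018), gives $\mathbb E|\bar\ell/\ell-1|\le\sqrt{\Lambda/n}+2\epsilon$. With $\epsilon/3$ in place of $\epsilon$, this is the upper bound in (3). If ratios above $\Lambda$ are discarded, the estimator becomes slightly biased and has relative root mean squared error at most $\sqrt{\Lambda/n}+\epsilon$.

To describe the sampler, let $\mu$ denote standard Gaussian measure and let $\boldsymbol Z\sim\mu$. Consider a polyhedron $K\subseteq\mathbb R^N$ with $\mu(K)>0$. Its $j$-th facet has outer unit normal $\boldsymbol n_j$ and lies in the hyperplane $\langle\boldsymbol n_j,\boldsymbol z\rangle=b_j$. Let $p_j$ be the Gaussian surface area of that facet divided by $\mu(K)$, and define

$$D=-\log\mu(K),\qquad A=\sum_jp_j,\qquad\mathcal I=N-\mathbb E\big[|\boldsymbol Z|^2\,\big|\,K\big],\qquad J=\mathcal I+2D.$$

Up to normalization, $\mathcal I$ is the total convex influence of De et al. (2022). We call $K$ *$\eta$-spread* if

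$$\sum_ip_i\langle\boldsymbol n_i,\boldsymbol n_j\rangle^2\le\eta A\quad\text{for every facet }j.\tag{5}$$

Let $\boldsymbol h=\mathbb E[\boldsymbol Z\,|\,K]$ and $M=I-\mathbb Cov(\boldsymbol Z\,|\,K)$. We use two standard facts. Conditioning a Gaussian vector on a convex set cannot increase its covariance (Brascamp and Lieb, 1976). Also, a law with mean $\boldsymbol h$ has relative entropy at least $|\boldsymbol h|^2/2$ with respect to $\mu$. Together with the divergence theorem, they give

$$\boldsymbol h=-\sum_jp_j\boldsymbol n_j,\qquad\mathcal I=\sum_jp_jb_j,\qquad M\succeq0,\qquad\operatorname{tr}M=\mathcal I+|\boldsymbol h|^2\le J.\tag{6}$$

Now write $\boldsymbol X=\boldsymbol a+\Sigma^{1/2}\boldsymbol Z$, and split $\mathcal E$ into the convex components

$$\mathcal C_i=\{X_i>\gamma,\ i\text{ is the first index at which the maximum is attained}\}.$$

Once $X_i$ and some other coordinates have been revealed, the unrevealed part $\boldsymbol Z^\perp$ of $\boldsymbol Z$ is standard normal on a subspace. Up to a null set, the section of $\mathcal C_i$ in this subspace is a polyhedron with at most $d$ facets. Each facet comes from a constraint $X_l\le X_i$. Since $X_i$ is known, revealing $X_l$ amounts to revealing the component of $\boldsymbol Z^\perp$ along the normal of that facet.

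**Algorithm 1** Evaluating the $i$-th term $q_i(\boldsymbol x)$ of the sampling density.

**Require:** point $\boldsymbol x$; index $i$; budget $k$; parameter $\eta=k^{-1/2}$.

1. Reveal $x_i$ and set $j\leftarrow1$.
2. Let $K_j$ be the section of $\mathcal C_i$ at the revealed values.
3. If $\mu(K_j)=0$, or $\mu(K_j)\ge1/2$, or $K_j$ is $\eta$-spread, or $j=k$, then **return** $q_i(\boldsymbol x)=\mu(K_j)$.
4. Reveal $x_l$ for the least $l$ whose facet violates (5). Set $j\leftarrow j+1$ and go to Step 2.

The output is the conditional probability of $\mathcal C_i$ given what was revealed, so $\mathbb Eq_i(\boldsymbol X)=\mathbb P(\mathcal C_i)$. We may therefore define a probability law by

$$\frac{d\mathbb Q}{d\mathbb P}=\frac1\ell\sum_{i=1}^dq_i,\qquad\text{so that}\qquad\frac{d\mathbb P^*}{d\mathbb Q}\le\frac1{q_i}<\infty\quad\text{a.s. on }\mathcal C_i.\tag{7}$$

Whether the revealed set equals $T$ is determined by $\boldsymbol x_T$, so $\mathbb Q$ has the form (2). It remains to show that $q_i$ is rarely small on $\mathcal C_i$. Sections 3.1 and 3.2 prove that a spread polyhedron with $D,J=\mathcal O(L)$ has much larger measure than these bounds suggest. Section 3.3 shows that the algorithm usually stops at such a polyhedron, unless the measure is already at least $1/2$.

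### 3.1 Conditioned Brownian Motion

Assume $0<\mu(K)<1$, and let $\boldsymbol B$ be Brownian motion conditioned on $\boldsymbol B_1\in K$. This is Föllmer's process; see Lehec (2013). For $t<1$, put

$$F_t(\boldsymbol x)=\mathbb P(\boldsymbol x+\sqrt{1-t}\,\boldsymbol Z\in K),\qquad\boldsymbol v_t=\nabla\log F_t,\qquad H_t=-\nabla^2\log F_t.$$

Then $d\boldsymbol B_t=\boldsymbol v_t\,dt+d\widetilde{\boldsymbol B}_t$ for a Brownian motion $\widetilde{\boldsymbol B}$. Functions written without an argument are evaluated at $\boldsymbol B_t$. We study

$$y(t)\stackrel{\text{def}}{=}\mathbb E|\boldsymbol v_t|^2,$$

which is positive on $(0,1)$. The last assertion of the next lemma adapts the Bochner argument of Klartag and Putterman (2023, Theorem 2.4), keeping the extra curvature supplied by the Gaussian density.

**Lemma 3 (Growth of the Drift).** *On $(0,1)$ we have $0\le y'\le(\mathcal I+y)/(1-t)$, and $ty'/y$ is nondecreasing.*

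*Proof:* We have $H_t(\boldsymbol x)=I/(1-t)-\Gamma/(1-t)^2$, where $\Gamma$ is the covariance of $\mathsf N(\boldsymbol x,(1-t)I)$ conditioned on $K$. Thus $0\preceq H_t\preceq I/(1-t)$. The higher derivatives of $\log F_t$ are multiples of cumulants of the same strongly log-concave law. They are bounded uniformly in $\boldsymbol x$ and locally uniformly in $t<1$, which justifies the expectations and integrations by parts below.

The backward heat equation for $F_t$ and Itô's formula give

$$d\log F_t=\langle\boldsymbol v_t,d\widetilde{\boldsymbol B}_t\rangle+\tfrac12|\boldsymbol v_t|^2dt,\qquad d\boldsymbol v_t=-H_t\,d\widetilde{\boldsymbol B}_t,\qquad dH_t=\sum_a\partial_aH_t\,d\widetilde B^a_t+H_t^2\,dt.\tag{8}$$

Hence

$$y'=\mathbb E\operatorname{tr}H_t^2=(\mathbb E\operatorname{tr}H_t)',\qquad y''=\mathbb E|\nabla H_t|^2+2\,\mathbb E\operatorname{tr}H_t^3.$$

At time zero $H_0=M$ and $\boldsymbol v_0=\boldsymbol h$. By (6), $\mathbb E\operatorname{tr}H_t=\mathcal I+y(t)$, and the bounds on $y'$ follow.

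The density of $\boldsymbol B_t$ is $e^{-\Psi}$ with $\nabla^2\Psi=I/t+H_t$. Apply the operator $\mathcal L=\sum_a\partial_a^2-\nabla\Psi\cdot\nabla$ to each component of $\boldsymbol v_t$. Integration by parts gives $y'=-\mathbb E\langle\boldsymbol v_t,\mathcal L\boldsymbol v_t\rangle$, and Bochner's formula gives

$$\mathbb E|\mathcal L\boldsymbol v_t|^2=\mathbb E|\nabla H_t|^2+\mathbb E\operatorname{tr}\big[(I/t+H_t)H_t^2\big]\le y''+y'/t.$$

By Cauchy–Schwarz, $(y')^2\le y\,(y''+y'/t)$. This is equivalent to $(ty'/y)'\ge0$. $\square$

### 3.2 Measure of a Spread Polyhedron

The next lemma is a sharp-threshold estimate. The use of hypercontractivity to exploit small influences is due to Kahn et al. (1988). The observation that small influences push the boundary away from the origin appears, for symmetric convex sets, in De et al. (2022). Our sets need not be symmetric, and their measure may a priori be as small as $d^{-2}$.

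Let $\mathsf T_\theta g(\boldsymbol z)=\mathbb Eg(\theta\boldsymbol z+\sqrt{1-\theta^2}\boldsymbol Z)$, and take norms with respect to $\mu$. We need three published inequalities.

- Nelson (1973): $\|\mathsf T_\theta g\|_4\le\|g\|_{1+3\theta^2}$.
- Borell (1982): $\|\mathsf T_\theta g\|_{-2}\ge\|g\|_{1-3\theta^2}$ for $g\ge0$ and $\theta^2<1/3$.
- Ledoux (1994): if $\boldsymbol Z,\boldsymbol Z'$ are standard normal with cross-covariance $tI$, $0\le t\le1$, then $\mathbb P(\boldsymbol Z'\notin K\,|\,\boldsymbol Z\in K)\le A\arccos(t)/\sqrt{2\pi}$. This is at most $A\sqrt{1-t}$.

**Lemma 4 (Spread Polyhedra Are Large).** *Let $\lambda\ge1$, $L\ge2$ and $8\log(2\lambda L)\le\kappa\le L$. Suppose that $K$ has at most $d$ facets, is $e^{-\kappa}$-spread, and satisfies $D\le2L$ and $J\le\lambda L$. Then, with $R=L/\kappa$,*

$$D\le C_\lambda R\log^2(2R).$$

*Proof:* We may assume $D>0$. Write $\eta=e^{-\kappa}$, and note that $\kappa\ge11$ and $2\lambda L\le e^{\kappa/8}$.

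*Step 1: the surface area.* By (5), the matrix $\sum_jp_j\boldsymbol n_j\boldsymbol n_j^\top$ has Frobenius norm, and hence operator norm, at most $\sqrt\eta A$. Given $K$, the variable $b_j-\langle\boldsymbol n_j,\boldsymbol Z\rangle$ is nonnegative and log-concave. Its mean is therefore at least its standard deviation (Barlow and Proschan, 1965). This in turn is at least its variance $1-\boldsymbol n_j^\top M\boldsymbol n_j\le1$. Summing with weights $p_j$ and using (6),

$$\operatorname{tr}M=\sum_jp_j\big(b_j-\langle\boldsymbol n_j,\boldsymbol h\rangle\big)\ge A-\sqrt\eta A\operatorname{tr}M\ge A/2.$$

Thus $A\le2\lambda L$.

A line in direction $\boldsymbol n_j$ that meets $K$ does so in an interval with upper endpoint $x\le b_j$. The ratio of $\phi(x)$ to the Gaussian measure of this interval is at least $\phi(x)/\Phi(x)\ge\phi(b_j)/\Phi(b_j)$. Integrating over these lines, and then using Cauchy–Schwarz and (5),

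$$\frac{\phi(b_j)}{\Phi(b_j)}\le\sum_ip_i\langle\boldsymbol n_i,\boldsymbol n_j\rangle_+\le\sqrt\eta A\le e^{-\kappa/4}.$$

It follows that $b_j>0$ and $b_j^2\ge\kappa/2-\log(2\pi)\ge\kappa/4$. Since $\sum_jp_jb_j=\mathcal I\le\lambda L$, we obtain the better bound

$$A\le2\lambda L/\sqrt\kappa.\tag{9}$$

*Step 2: the drift at an early time.* Let $0<t\le1/12$. Define $g_j^t(\boldsymbol z)$ as the integral of the $\mathsf N(\sqrt t\boldsymbol z,(1-t)I)$ density over facet $j$. Then

$$(\nabla F_t)(\sqrt t\boldsymbol z)=-\sum_jg_j^t(\boldsymbol z)\,\boldsymbol n_j,\qquad g_j^t=\mathsf T_{\sqrt{2t}}\,g_j^{1/2}.$$

Here $g_j^{1/2}$ denotes the same function at time $1/2$. It is bounded by one and has integral $p_je^{-D}$. The inequalities of Nelson and Borell give

$$\|g_j^t\|_4\le(p_je^{-D})^{1-6t},\qquad\big\|1/\mathsf T_{\sqrt t}\mathbb I_K\big\|_2\le e^{D/(1-3t)}\le e^{(1+4t)D}.$$

The density of $\boldsymbol B_t/\sqrt t$ with respect to $\mu$ is $e^DF_t(\sqrt t\,\cdot)=e^D\mathsf T_{\sqrt t}\mathbb I_K$. Applying Hölder's inequality to the integral, and then to the sum of at most $d^2$ terms,

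$$\begin{aligned}y(t)&=e^D\sum_{i,j}\langle\boldsymbol n_i,\boldsymbol n_j\rangle\int\frac{g_i^tg_j^t}{\mathsf T_{\sqrt t}\mathbb I_K}\,d\mu\\&\le e^{16tD}\sum_{i,j}(p_ip_j)^{1-6t}|\langle\boldsymbol n_i,\boldsymbol n_j\rangle|\\&\le e^{16tD}\,d^{12t}\Big(\sum_{i,j}p_ip_j|\langle\boldsymbol n_i,\boldsymbol n_j\rangle|\Big)^{1-6t}.\end{aligned}$$

The last sum is at most $\sqrt\eta A^2\le e^{-\kappa/4}$, so $y(t)\le e^{44tL-\kappa/8}$. In particular,

$$y(t_0)\le e^{-\kappa/16}\quad\text{at}\quad t_0=\frac1{704R}.\tag{10}$$

*Step 3: the drift at later times.* Put $\beta=\kappa/(16\log(704R))$. If $\beta\le4$, then $D\le2R\kappa\le128R\log(704R)$ and the lemma holds. So assume $\beta>4$.

By Lemma 3, $\log y$ is a nondecreasing convex function of $\log t$. If $y(t)\ge1$, then $t>t_0$, and (10) gives

$$\frac{ty'(t)}{y(t)}\ge\frac{\log y(t)-\log y(t_0)}{\log t-\log t_0}\ge\beta.$$

Consequently $y\le1+y'/\beta$ on all of $(0,1)$. Combine this with $y'\le(\lambda L+y)/(1-t)$ at $t_1=1-2/\beta$. We get $y(t_1)\le\lambda L+2\le2\lambda L$, and hence

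$$\int_0^{t_1}y\,dt\le1+\frac{2\lambda L}\beta.$$

The same bound on $y'$ shows that $(1-t)(\lambda L+y)$ is nonincreasing. So $y(t)\le6\lambda L/(\beta(1-t))$ for $t\ge t_1$.

Let $t_2=1-\kappa/(16\lambda L)^2$, which exceeds $t_1$. We have

$$\frac L\beta=16R\log(704R),\qquad\frac{1-t_1}{1-t_2}=8192\,\lambda^2R^2\log(704R).$$

Therefore

$$\Theta\stackrel{\text{def}}{=}\int_0^{t_2}y\,dt\le1+\frac{2\lambda L}\beta+\frac{6\lambda L}\beta\log\frac{1-t_1}{1-t_2}\le C'_\lambda R\log^2(2R).$$

*Step 4: the measure.* Integrating the first equation in (8) gives, almost surely,

$$D=-\log F_{t_2}+\int_0^{t_2}\langle\boldsymbol v_t,d\widetilde{\boldsymbol B}_t\rangle+\frac12\int_0^{t_2}|\boldsymbol v_t|^2dt.$$

Two independent continuations of a Brownian path after time $t_2$ have endpoints with cross-covariance $t_2I$. Ledoux's inequality and (9) thus give $\mathbb E[1-F_{t_2}]\le A\sqrt{1-t_2}\le1/8$.

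By the inequalities of Markov and Chebyshev, the three terms on the right exceed $\log2$, $2\sqrt\Theta$ and $2\Theta$, respectively, with probability at most $1/4$ each. As $D$ is deterministic, $D\le\log2+2\sqrt\Theta+2\Theta$. $\square$

### 3.3 Analysis of the Stopping Rule

*Proof of Proposition 2:* Put $\lambda=21/\epsilon$. Two cases are immediate. If $\ell\ge1/2$, take $\mathbb Q=\mathbb P$. If $k<(2\lambda L)^{16}$, then $r\ge\max\{1,L/(16\log(2\lambda L))\}$. This implies $L\le C_\epsilon r\log^2(2r)$, so the mixture (1) suffices.

Assume from now on that $\ell<1/2$ and $k\ge(2\lambda L)^{16}$, and use the sampler (7). Draw $\boldsymbol X$ from $\mathbb P^*$ and run Algorithm 1 for the index $i$ with $\boldsymbol X\in\mathcal C_i$. Let $\tau$ be its final value of $j$. Let $\mathcal F_j$ record $i$ and the first $j$ revealed values, and let $D_j,A_j,J_j$ be the quantities attached to $K_j$. By (7), it is enough to bound $D_\tau$.

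*Three supermartingales.* Under $\mathbb P^*$, the law of $\boldsymbol Z^\perp$ given $\mathcal F_j$ is $\mu(\cdot\,|\,K_j)$. On $\{j<\tau\}$ the algorithm reveals $\xi_{j+1}=\langle\boldsymbol n,\boldsymbol Z^\perp\rangle$ for a normal $\boldsymbol n$ that violates (5). The conditional density of $\xi_{j+1}$ is $\phi\,e^{D_j-D_{j+1}}$. This has three consequences.

First, $\mathbb E^*[e^{D_{j+1}}\,|\,\mathcal F_j]\le e^{D_j}$.

Second, this density has variance at most one and relative entropy $D_j-\mathbb E^*[D_{j+1}\,|\,\mathcal F_j]$. By the entropy bound on the mean,

$$J_j-\mathbb E^*[J_{j+1}\,|\,\mathcal F_j]=1-\mathbb E^*[\xi_{j+1}^2\,|\,\mathcal F_j]+2\big(D_j-\mathbb E^*[D_{j+1}\,|\,\mathcal F_j]\big)\ge0.$$

Third, apply the coarea formula on each facet of $K_j$. Since $\boldsymbol n$ violates (5),

$$\mathbb E^*[A_{j+1}\,|\,\mathcal F_j]\le\sum_lp_l\sqrt{1-\langle\boldsymbol n_l,\boldsymbol n\rangle^2}\le(1-\eta/2)A_j.\tag{11}$$

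Thus $e^{D_j}$, $J_j$ and $A_j$, stopped at $\tau$, are supermartingales. All three are nonnegative, the second by (6).

*Initial values.* Since $e^{-D_1}=\mathbb P(\mathcal C_i\,|\,X_i)$ on $\mathcal C_i$,

$$\mathbb E^*e^{D_1}=\frac1\ell\sum_i\mathbb E\Big[\frac1{\mathbb P(\mathcal C_i\,|\,X_i)};\,\mathcal C_i\Big]\le\frac\alpha\ell\le d.$$

Hence $\mathbb E^*D_1\le L$. Each facet has Gaussian area less than one, so $\mathbb E^*A_1\le d^2$.

To bound $J_1$, let $\xi_1=(X_i-a_i)/\sqrt{\Sigma_{ii}}$ and $b=\min_l(\gamma-a_l)/\sqrt{\Sigma_{ll}}$. Define $b'$ by $\overline\Phi(b')=\ell$, so that $0<b'\le b$. The function $\overline\Phi(x)e^{x^2/2}$ is decreasing, and $\overline\Phi(b)\le\ell\le d\,\overline\Phi(b)$. It follows that

$$b'^2\ge b^2-2L,\qquad\mathbb P^*(\xi_1>x)\le d\,e^{-(x^2-b^2)/2}\quad(x\ge b).$$

As $\xi_1>0$, the second bound integrates to $\mathbb E^*\xi_1^2\le b^2+2L+2$.

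In the space of $\boldsymbol Z$, the complement of $\mathcal E$ is a polyhedron containing the ball of radius $b$ about the origin. By the Gaussian isoperimetric inequality, its surface area is at least $\phi(b')$. The divergence theorem then gives

$$\mathbb E^*|\boldsymbol Z|^2-d\ge\frac{b\,\phi(b')}\ell\ge b'^2\ge b^2-2L.$$

The two terms $b^2$ cancel, which makes the result uniform in $\gamma$:

$$\mathbb E^*J_1=d-1-\mathbb E^*|\boldsymbol Z|^2+\mathbb E^*\xi_1^2+2\,\mathbb E^*D_1\le6L+1\le7L.$$

*Conclusion.* Optional stopping and Markov's inequality give

$$\mathbb P^*(J_\tau>\lambda L)\le\epsilon/3,\qquad\mathbb P^*(D_\tau>2L)\le1/d\le\epsilon/3.$$

Whenever $\mu(K_j)<1/2$, the isoperimetric inequality gives $A_j\ge\sqrt{2/\pi}>1/2$. So (11) and the assumed lower bound on $k$ imply

$$\mathbb P^*(\tau=k,\ D_\tau>\log2)\le2d^2(1-\eta/2)^{k-1}\le2e^{2L-\sqrt k/4}\le\epsilon/3.$$

Outside these three events, either $D_\tau\le\log2$, or $K_\tau$ satisfies the hypotheses of Lemma 4 with $\kappa=\frac12\log k$ and $R=2r$. In both cases $D_\tau\le C_\epsilon r\log^2(2r)$. $\square$

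## 4 Concluding remarks

For importance samplers that condition on $k$ linear functionals, the worst-case sample size is governed by $\log d/\log k$. The polynomial dependence of the mixture (1) on $d$ survives reweighting, undershooting, mean shifts and conditioning on $\mathcal O(\log d)$ coordinates. A uniformly efficient sampler must act on polynomially many directions, as the sequential estimator of Botev et al. (2015) does. On the other hand, $d^\delta$ coordinates suffice in principle for any fixed $\delta>0$.

Two questions remain open. The first is whether the factor $\log^2(2r)$ in (3) can be removed. The second is whether $k=d^\delta$ also allows an exactly unbiased estimator with uniformly bounded relative variance. Proposition 2 controls the likelihood ratio only outside a set of small $\mathbb P^*$-probability, so it does not settle this.
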